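# Price coordination of electric vehicle charging with nonconvex battery degradation and dispersed initial states

Claude

*Autonomous unpublished manuscript*

## Abstract

Battery degradation depends on the state of the battery as well as on the charging power. The scheduling problem of a plug-in electric vehicle (PEV) is then nonconvex, and its response to prices can jump. This paper shows that dispersion of the initial battery states can take the place of convexity.

Suppose that the generation cost is convex and smooth, that degradation is smooth and strongly convex in the charging control alone, and that the initial states have bounded conditional densities. Each PEV is assumed to solve its own problem globally, up to a small tolerance. With high probability, $O(\log N)$ rounds of an averaged price iteration with a small constant step then bring $N$ vehicles within $O(1/N^2)$ of the globally optimal cost per vehicle. Their load deviations from any global optimum, summed over the whole population, are $O(1)$.

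The results cover one-state batteries with hard energy constraints, and multi-state control-affine batteries without state constraints, on sufficiently fine time grids. The constants obtained grow at least exponentially with the derivative bounds of the model. They depend neither on $N$ nor on the number of periods into which the horizon is divided. In general no common price can improve the order $1/N^2$, and the conclusions can fail without dispersion.

**Keywords:** Plug-in electric vehicles; Battery degradation; Decentralized optimization; Nonconvex optimal control; Duality gap

## 1. Introduction

A large PEV population can be coordinated by broadcasting a price profile, collecting the total load that the vehicles propose, and revising the price. When the vehicles' problems are convex, schemes of this type are well understood (Gan, Topcu, & Low, 2013; Grammatico, Parise, Colombino, & Lygeros, 2016; Ma, Callaway, & Hiskens, 2013). Ma, Zou, Ran, Shi, and Hiskens (2016) brought battery health into this framework. They observed that degradation and demand charges make each response Lipschitz in the price. Under a small-gain condition, their price iteration converges linearly to the social optimum without artificial damping.

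Their starting point is a degradation model that is polynomial in cell current and voltage (Forman, Stein, & Fathy, 2013). They obtain a convex cost by holding the voltage constant. That step removes the dependence of aging on the state of charge (SoC), which matters in single-vehicle studies (Bashash, Moura, Forman, & Fathy, 2011). If the dependence is restored, a vehicle may be indifferent between very different schedules, and the Lipschitz property is lost. The question addressed here is whether the price iteration still finds the global optimum quickly.

The general theory of large nonconvex problems rests on the Shapley–Folkman lemma (Aubin & Ekeland, 1976; Wang, 2017). It has been applied to PEV charging (Vujanic, Mohajerin Esfahani, Goulart, Mariéthoz, & Morari, 2016) and refined for smooth problems (Dey & Xu, 2026). The closest result is that of Bonnans, Liu, Oudjane, Pfeiffer, and Wan (2023); see also Liu and Pfeiffer (2023). With $N$ agents and $T$ periods, they bound the relaxation gap by $O(\min\{T,N\}/N^2)$. Their stochastic Frank–Wolfe method attains error $O(1/N)$ in $O(N)$ iterations. These are worst-case bounds that require almost no structure.

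Linear convergence is known for potential mean field games with a continuum of agents driven by Brownian noise (Lavigne & Pfeiffer, 2023). For a deterministic continuum, Cardaliaguet and Hadikhanloo (2017) establish convergence results for fictitious play. Gomes and Saúde (2018) study price formation with SoC-dependent costs, and assume those costs convex to obtain uniqueness in the deterministic case.

This paper treats a finite population with deterministic, nonconvex dynamics and costs. The only random quantities are the initial states. Under the assumptions of Sections 2 and 3, the following hold with high probability.

1. The relaxation gap is $O(1/N^2)$, independently of $T$ (Theorem 4.1). Without dispersion it can be of order $1/N$ in the same class of models (Proposition 5.2).
2. The price iteration reaches cost error $O(1/N^2)$ in $O(\log N)$ rounds, with no rounding or recovery step (Theorem 4.2). For quadratic generation cost, it is the iteration of Ma et al. (2016).
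3. The resulting load profiles differ from those of every global optimum by $O(1)$ in total (Theorem 4.2).

Dispersion has long been known to smooth aggregate demand (Trockel, 1984). Random coefficients also reduce integrality gaps and stabilize nonconvex minimizers (Beier & Vöcking, 2006; Dyer & Frieze, 1989; Suggala & Netrapalli, 2020). Those optimization results randomize a coefficient of every decision variable, and their bounds depend on the dimension. Here a single random number, the initial SoC, must stabilize an entire trajectory against all price perturbations at once. It must also do so at a price that depends on the same random numbers.

The proofs draw on four established ideas:

- non-crossing of minimizers (Aubry & Le Daeron, 1983);
- semiconcavity of value functions (Cannarsa & Sinestrari, 2004);
- stability under deletion of data (Bousquet & Elisseeff, 2002);
- tail bounds from products of random variables (Schmidt, Siegel, & Srinivasan, 1995).

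Section 2 introduces the battery models, and Section 3 the centralized problem. Section 4 contains the main results. Section 5 shows their limits, and Section 6 concludes. The principal symbols are collected in Table 1.

**Table 1.** Principal symbols.

| Symbol | Meaning |
|---|---|
| $z_n,\ u_n$ | Initial state and charging strategy of PEV $n$ |
| $\ell_n,\ F_n$ | Its load profile and local cost |
| $u^{**},\ J^{**}$ | A global optimum and its cost |
| $p^*,\ J_{\rm rel}$ | Price and value of the relaxed problem |
| $\omega_n(z;p,r)$ | Spread of the responses to prices within distance $r$ of $p$ |

## 2. Formulation of the charging models

### 2.1. Strategies and loads

The population is $\mathcal N=\{1,\dots,N\}$. The horizon has unit length and is divided into periods $\mathcal T=\{0,\dots,T-1\}$ of length $\Delta=1/T$. For profiles $a,b$, write

$$\langle a,b\rangle=\Delta\sum_{t\in\mathcal T}a_tb_t,\qquad \|a\|=\langle a,a\rangle^{1/2},\qquad \|a\|_1=\Delta\sum_{t\in\mathcal T}|a_t|.$$

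Gradients with respect to profiles refer to this inner product.

A PEV with initial state $z$ selects $u$ from a nonempty compact set $\mathcal U_n(z)$. It draws a load $\ell_n(z,u)\in\mathbb R^T$, with $\|\ell_n\|\le R$, and incurs a local cost $F_n(z,u)$.

Each PEV follows one of the two models below. All functions and constraints may vary with $n$, but the bounds $R,\nu,\gamma,M,m$ are common. The index $n$ is omitted when a single PEV is considered.

### 2.2. SoC-dependent degradation (Model I)

Let $x_t$ be the stored energy, in units such that no usable capacity exceeds one. A strategy is admissible if

$$x_0=z,\qquad x_{t+1}=x_t+\Delta u_t,\qquad 0\le u_t\le\bar u_t,\qquad x_T\in[x^{\rm lo},x^{\rm hi}]\subset[0,1].\tag{1}$$

Periods of absence have $\bar u_t=0$, and $x^{\rm lo}=x^{\rm hi}$ is allowed. The initial state lies in the interval $Z\subset[0,1]$ on which (1) is feasible. The load is $\ell=u$, with $\|\bar u\|\le R$, and

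$$F=\Delta\sum_{t\in\mathcal T}\big\{g_t(x_t,u_t)+g^{\rm dem}_t(u_t)\big\}-h(x_T).$$

The demand charges $g_t^{\rm dem}$ are convex and continuous. The benefit $h$ is concave and continuous. The degradation cost $g_t$ is $C^2$ on $[0,x^{\rm hi}]\times[0,\bar u_t]$ and satisfies

$$\nu\,\partial_{uu}g_t\ge1,\qquad \nu|\partial_{xu}g_t|\le\gamma_1\triangleq\min\{\gamma,T/2\},\qquad \nu|\partial_{xx}g_t|\le\gamma^2\tag{2}$$

for some $\nu>0$ and $\gamma\ge0$. Only the last condition applies when $\bar u_t=0$.

There is no smallness requirement on $\gamma$, so $F$ may have many local minima. For a smooth, positive voltage curve and sufficiently large $T$, condition (2) covers the cell model (3)–(4) of Ma et al. (2016) without the constant-voltage approximation. The positive term in the squared current supplies the first inequality.

### 2.3. Multi-state batteries (Model II)

To include temperature, internal states or state-dependent efficiency, let $x_t\in\mathbb R^m$ and $x_0=z\in[0,1]^m$, with

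$$x_{t+1}=x_t+\Delta f_t(x_t,u_t),\qquad F=\Delta\sum_{t\in\mathcal T}g_t(x_t,u_t)-h(x_T).$$

Each $u_t$ lies in a given compact interval. The load in period $t$ is $\ell_t(x_t,u_t)$, where $|\ell_t|\le R$.

The functions $f_t$ and $\ell_t$ are affine in $u$. All of $f_t,\ell_t,g_t,h$ are $C^2$, with first and second derivatives bounded in norm by $M$, and $\partial_{uu}g_t\ge1/M$. No convexity in the state is assumed. Limits on the state enter this model only through penalties.

## 3. Centralized coordination

### 3.1. Formulation

Let $\bar\ell(u)=N^{-1}\sum_n\ell_n(z_n,u_n)$. The social cost per vehicle is

$$J(u)=C(\bar\ell(u))+\frac1N\sum_{n\in\mathcal N}F_n(z_n,u_n).$$

**Optimization Problem 1.** Given the initial states, minimize $J(u)$ subject to $u_n\in\mathcal U_n(z_n)$ for all $n$. Denote the minimum by $J^{**}$ and any minimizer by $u^{**}$.

Two assumptions are in force unless stated otherwise.

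**(A1)** The generation cost $C:\mathbb R^T\to\mathbb R$ is convex, and $\nabla C$ is $\kappa$-Lipschitz with $\kappa>0$.

**(A2)** Each coordinate of each $z_n$ has a density bounded by $\rho$, conditionally on all other coordinates of $(z_1,\dots,z_N)$.

The usual example is $C(y)=\Delta\sum_t c(d_t+y_t)$, where $d$ is the base demand per vehicle. Holding $\kappa$ fixed as $N$ grows means that the power system grows with the population. Thus $\kappa$ corresponds to $N\kappa$ in Ma et al. (2016).

Assumption (A2) holds for independent initial SoCs with bounded densities. It also allows a shock common to all vehicles, provided the SoCs are independent, with densities at most $\rho$, given that shock.

Set $P=\|\nabla C(0)\|+\kappa R$. Assumption (A1) implies (Nesterov, 2004, Theorem 2.1.5)

$$\frac{\|\nabla C(y')-\nabla C(y)\|^2}{2\kappa}\le C(y')-C(y)-\langle\nabla C(y),y'-y\rangle\le\frac\kappa2\|y'-y\|^2.\tag{3}$$

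### 3.2. The relaxed problem and its price

For a price profile $p$, define

$$J_n(z,u;p)=F_n(z,u)+\langle p,\ell_n(z,u)\rangle,\qquad V_n(z;p)=\min_{u\in\mathcal U_n(z)}J_n(z,u;p).$$

Any minimizer is an *optimal response* to $p$. The argument $z_n$ will often be omitted.

For $\mathcal S\subset\mathcal N$, consider the convex relaxation with the vehicles in $\mathcal S$ deleted:

$$\min\ C(y)+\phi\quad\text{subject to}\quad (y,\phi)\in\frac1N\sum_{n\notin\mathcal S}\operatorname{conv}\{(\ell_n(u),F_n(u)):u\in\mathcal U_n\}.\tag{4}$$

Let $y^{\mathcal S}$ be an optimal load and put $p^{\mathcal S}=\nabla C(y^{\mathcal S})$. For $\mathcal S=\emptyset$, use a star in place of the superscript, and denote the optimal value by $J_{\rm rel}$. Clearly $J_{\rm rel}\le J^{**}$.

**Lemma 3.1.** *One can write $y^{\mathcal S}=N^{-1}\sum_{n\notin\mathcal S}y_n^{\mathcal S}$, where $y_n^{\mathcal S}$ is a convex combination of loads of optimal responses to $p^{\mathcal S}$. The price $p^{\mathcal S}$ is uniquely determined by $(z_n)_{n\notin\mathcal S}$, and*

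$$\|p^{\mathcal S}\|\le P,\qquad \|p^{\mathcal S}-p^*\|\le\kappa R|\mathcal S|/N.\tag{5}$$

**Proof.** A solution of (4) minimizes $\langle p^{\mathcal S},y\rangle+\phi$ over the same set. Each of its summands therefore minimizes this linear function, which gives the decomposition. Also $\|y^{\mathcal S}\|\le R$, so $\|p^{\mathcal S}\|\le P$.

If $\ell,\ell'$ are loads of optimal responses to $p,p'$, adding their optimality inequalities gives $\langle p-p',\ell-\ell'\rangle\le0$. This extends to convex combinations. Hence, by (3),

$$\frac{\|p^*-p^{\mathcal S}\|^2}{\kappa}\le\langle p^*-p^{\mathcal S},y^*-y^{\mathcal S}\rangle\le\frac1N\sum_{n\in\mathcal S}\langle p^*-p^{\mathcal S},y_n^*\rangle,$$

which proves (5). The same calculation for two solutions with the same $\mathcal S$ gives uniqueness. ∎

Define the nonnegative quantities

$$B(y)=C(y)-C(y^*)-\langle p^*,y-y^*\rangle,$$

$$E(u)=\frac1N\sum_n\big\{J_n(u_n;p^*)-V_n(p^*)\big\},\qquad S(u)=\frac1N\sum_n\|\ell_n(u_n)-y_n^*\|.$$

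The proof of Lemma 3.1 shows that $J_{\rm rel}=C(y^*)-\langle p^*,y^*\rangle+N^{-1}\sum_nV_n(p^*)$. Together with (3), this gives

$$J(u)-J_{\rm rel}=B(\bar\ell(u))+E(u)\le\frac\kappa2S(u)^2+E(u).\tag{6}$$

## 4. Decentralized coordination

The analysis has three steps. Section 4.1 bounds the expected spread of one vehicle's responses near a fixed price. Section 4.2 transfers this bound to the realized population at its own price $p^*$. Section 4.3 deduces convergence.

### 4.1. Response of one PEV near a fixed price

Define

$$\omega_n(z;p,r)=\operatorname{diam}\{\ell_n(z,u):\ u\text{ is an optimal response to some }q\text{ with }\|q-p\|\le r\}.$$

This quantity is nondecreasing in $r$ and at most $2R$. It can be positive even at $r=0$.

The admissible sets depend continuously on $z$. By the maximum theorem, $\omega_n$ is upper semicontinuous and $p^{\mathcal S}$ is continuous in the initial states, so the expectations below are well defined.

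**Lemma 4.1.** *Suppose each coordinate of $z$ has conditional density at most $\rho$ given the other coordinates. For every fixed $p$ with $\|p\|\le P$ and every $r>0$,*

$$\mathbb E\,\omega_n(z;p,r)\le Lr.\tag{7}$$

*In Model I one may take*

$$L=2\nu\Big(1+3\gamma\sqrt{1+4\rho e^{5\gamma+1}}\Big)^2.\tag{8}$$

*In Model II, (7) holds for $T\ge T_0(M,P)$, with $L$ depending only on $M,P,m,\rho$.*

The two models are treated in Appendices A and B. The lemma plays the role of Lemma 4.4 of Ma et al. (2016), and (8) reduces to $2\nu$ when $\gamma=0$. Note that the supremum over prices $q$ is inside the expectation. This is what removes $T$ from the later bounds.

From now on $L$ is a constant valid for all vehicles, and $T\ge T_0$ if any vehicle follows Model II.

### 4.2. Response of the population

Fix $\delta\in(0,1)$ and put

$$\varepsilon=\frac{12R(1+\kappa L)\big(10+\ln(1/\delta)\big)}{N}.\tag{9}$$

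**Lemma 4.2.** *With probability at least $1-\delta$,*

$$\frac1N\sum_n\omega_n(z_n;p^*,r)\le10Lr+\varepsilon\qquad\text{for all }r\ge0.\tag{10}$$

**Proof.** Fix $r>0$. Write $\omega_n=\omega_n(z_n;p^*,r)$ and $\Omega(r)=\sum_n\omega_n$. For a set $\mathcal S$ of size $j$, (5) gives

$$\prod_{n\in\mathcal S}\omega_n\le\prod_{n\in\mathcal S}\omega_n\big(z_n;p^{\mathcal S},r+\kappa Rj/N\big).$$

For $n\in\mathcal S$, only the $n$th factor on the right depends on $z_n$. Conditioning on the other vehicles and applying Lemma 4.1, one factor at a time, yields

$$\mathbb E\prod_{n\in\mathcal S}\omega_n\le\big(Lr+\kappa LRj/N\big)^j.$$

Let $\theta=1/(6R(1+\kappa L))$. Since $0\le\theta\omega_n\le1$, it follows that $e^{\theta\omega_n/2}\le1+\theta\omega_n$. Expand the product over $n$, and use $\binom Nj\le N^j/j!$ and $a^j/j!\le4^{-j}e^{4a}$. This gives

$$\mathbb E\,e^{\theta\Omega(r)/2}\le\sum_{j\ge0}\frac{(\theta NLr+\theta\kappa LRj)^j}{j!}\le e^{4\theta NLr}\sum_{j\ge0}\Big(\frac{e^{2/3}}4\Big)^j\le2e^{4\theta NLr}.$$

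By Markov's inequality,

$$\mathbb P\big\{\Omega(r)>10NLr+2\theta^{-1}\ln(1/\delta)\big\}\le2\delta e^{-\theta NLr}.$$

Apply this at $r_i=2i/(\theta NL)$ for $i\ge1$. The failure probabilities sum to at most $2\delta/(e^2-1)<\delta$. Every $r\ge0$ has a grid point in $[r,r+r_1]$. Outside the failure events, monotonicity therefore gives

$$\Omega(r)\le10NLr+\theta^{-1}\big(20+2\ln(1/\delta)\big),$$

which is (10). ∎

The next theorem shows that, beyond distance $\varepsilon$, the nonconvex problem has the quadratic growth of a strongly convex one.

**Theorem 4.1 (Growth and relaxation gap).** *On the event (10), every admissible $u$ satisfies*

$$E(u)\ge\frac{(S(u)-\varepsilon)_+^2}{40L},\qquad\text{and hence}\qquad S(u)^2\le80L\,E(u)+2\varepsilon^2.\tag{11}$$

*Moreover,*

$$0\le J^{**}-J_{\rm rel}\le\kappa\varepsilon^2/2.\tag{12}$$

**Proof.** Fix $r\ge0$ and $n$. Choose a unit vector $v$ with $\langle v,\ell_n(u_n)-y_n^*\rangle=\|\ell_n(u_n)-y_n^*\|$. Let $u_n'$ be an optimal response to $p^*-rv$. Its optimality, together with $J_n(u_n';p^*)\ge V_n(p^*)$, gives

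$$\begin{aligned}J_n(u_n;p^*)-V_n(p^*)&\ge r\langle v,\ell_n(u_n)-\ell_n(u_n')\rangle\\&\ge r\|\ell_n(u_n)-y_n^*\|-r\,\omega_n(z_n;p^*,r).\end{aligned}$$

The last step uses the fact that $y_n^*$ is a convex combination of loads of optimal responses to $p^*$. Averaging over $n$ and using (10),

$$E(u)\ge r\big(S(u)-\varepsilon-10Lr\big).$$

Maximizing over $r\ge0$ proves (11).

Now let $u$ consist of optimal responses to $p^*$. Then $E(u)=0$, so $S(u)\le\varepsilon$, and (6) gives (12). ∎

### 4.3. Price update and convergence

**Algorithm 1.** Choose a step $\eta$ and a tolerance $\zeta\ge0$, and set $y^{(0)}=0$. For $k=0,1,\dots$:

- The coordinator broadcasts $p^{(k)}=\nabla C(y^{(k)})$.
- Each PEV selects any admissible $u_n^{(k)}$ with $J_n(u_n^{(k)};p^{(k)})\le V_n(p^{(k)})+\zeta$.
- The coordinator observes the average load and sets $y^{(k+1)}=(1-\eta)y^{(k)}+\eta\,\bar\ell(u^{(k)})$.

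For quadratic $C$, the update reads

$$p^{(k+1)}=p^{(k)}+\eta\big(\nabla C(\bar\ell(u^{(k)}))-p^{(k)}\big),$$

which is the rule of Ma et al. (2016). For other costs it averages loads rather than prices.

**Theorem 4.2 (Convergence of Algorithm 1).** *Let every PEV follow Model I or Model II, with $T\ge T_0$ in the latter case. Assume (A1) and (A2), and let $0<\eta\le\min\{1/2,\,1/(120\kappa L)\}$. With $\varepsilon$ given by (9), put*

$$A=1+100\kappa L,\qquad D_k=\big(R^2(1-\eta)^k+3\varepsilon^2+2\zeta/\kappa\big)^{1/2}.$$

*With probability at least $1-\delta$, the following hold for all $k$, all choices allowed by Algorithm 1, and every global optimum $u^{**}$:*

$$\|p^{(k)}-p^*\|\le\kappa D_k,\tag{13}$$

$$J(u^{(k)})-J^{**}\le2\kappa A^2D_k^2,\tag{14}$$

$$\frac1N\sum_n\|\ell_n(u_n^{(k)})-\ell_n(u_n^{**})\|\le2AD_k.\tag{15}$$

*In particular, if $k\ge2\eta^{-1}\ln N$ and $\zeta\le\kappa R^2/N^2$, then*

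$$J(u^{(k)})-J^{**}=O\Big(\frac{\ln^2(e/\delta)}{N^2}\Big),\qquad\sum_n\|\ell_n(u_n^{(k)})-\ell_n(u_n^{**})\|=O\big(\ln(e/\delta)\big),$$

*where the implied constants depend only on $\kappa,L,R$.*

**Remarks.**

(i) Every iterate is admissible, and ties may be broken arbitrarily. The bounds concern the realized population and its exact nonconvex optimum.

(ii) Each PEV must solve its own problem globally to tolerance $\zeta$, for example by dynamic programming in its own state. The theorem counts broadcasts and does not bound that local work.

(iii) No upper bound on $\kappa L$ is required. The constants have not been optimized, and the stated step size is conservative.

(iv) Smooth convex feeder costs can be included. Replace $\ell_n$ by $G_n\ell_n$, where $G_n$ is a linear map of norm at most one into a common Euclidean space of network loads. PEV $n$ then sees the price $G_n^{\mathsf T}p$, so (7) and all subsequent proofs hold for the loads $G_n\ell_n$.

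**Proof of Theorem 4.2.** Work on the event (10) and fix $k$. Write $y=y^{(k)}$, $S=S(u^{(k)})$ and $E=E(u^{(k)})$, and set

$$\tilde p=p^{(k)}-p^*=\nabla B(y),\qquad w=\bar\ell(u^{(k)})-y^*.$$

Then $\|w\|\le S$. Using the optimal responses to $p^*$ as competitors at $p^{(k)}$ gives $V_n(p^{(k)})\le V_n(p^*)+\langle\tilde p,y_n^*\rangle$. Therefore

$$E\le\zeta-\langle\tilde p,w\rangle.\tag{16}$$

*Decrease of $B$.* Let $\hat y=(1-\eta)y+\eta y^*$ and $v=\nabla B(\hat y)-\tilde p$. The function $B$ also satisfies (3), so

$$\begin{aligned}B(y)&\ge B(\hat y)+\langle\nabla B(\hat y),y-\hat y\rangle+\|v\|^2/(2\kappa),\\0=B(y^*)&\ge B(\hat y)+\langle\nabla B(\hat y),y^*-\hat y\rangle.\end{aligned}$$

Weighting these by $1-\eta\ge1/2$ and $\eta$ gives $B(\hat y)\le(1-\eta)B(y)-\|v\|^2/(4\kappa)$. Now $y^{(k+1)}=\hat y+\eta w$, and $\eta\langle v,w\rangle\le\|v\|^2/(4\kappa)+\kappa\eta^2\|w\|^2$. The upper bound in (3), followed by (16) and (11), yields

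$$\begin{aligned}B(y^{(k+1)})&\le(1-\eta)B(y)+\eta\langle\tilde p,w\rangle+\tfrac32\kappa\eta^2S^2\\&\le(1-\eta)B(y)-\eta(1-120\kappa L\eta)E+\eta\zeta+3\kappa\eta^2\varepsilon^2.\end{aligned}$$

The term in $E$ is nonpositive. Since $B(0)\le\kappa R^2/2$, induction gives $B(y^{(k)})\le\kappa D_k^2/2$. The lower bound in (3) then proves (13).

*Cost.* By (13) and (16), $E\le\kappa D_kS+\kappa D_k^2/2$. Substituting in (11),

$$S^2\le80\kappa LD_kS+(1+40\kappa L)D_k^2.$$

For nonnegative numbers,

$$X^2\le bX+c^2\quad\Longrightarrow\quad X\le b+c.\tag{17}$$

Hence $S\le AD_k$. By (6), $J(u^{(k)})-J_{\rm rel}\le\kappa(A+1)^2D_k^2/2$, which implies (14).

*Loads.* By (6) and (12), $E(u^{**})\le\kappa\varepsilon^2/2$. Then (11) gives $S(u^{**})^2\le(2+40\kappa L)\varepsilon^2\le A^2D_k^2$. The triangle inequality proves (15). The final assertion follows from (9) and $(1-\eta)^k\le N^{-2}$. ∎

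## 5. Illustrations of sharpness

Fix a smooth function $\psi$ that is positive on $(-1,1)$ and equals $(|v|-1)^2/2$ for $|v|\ge1/2$.

### 5.1. The accuracy attainable by a common price

Consider Model I with the energy range rescaled to $[0,5]$, which changes only the constants. Take $T=2$, $\bar u_0=8$, $\bar u_1=0$ and $z\in[0,1]$, with no terminal requirement. Put

$$\alpha=z-\tfrac12,\qquad w=\tfrac12u_0-2\in[-2,2],\qquad v=\alpha+w=x_1-\tfrac52.$$

Let the charging period cost $w^2/2$, and let the idle period cost $\psi(v)-v^2/2$. The generation cost is $\bar w^2/2$, where $\bar w$ is the average of the $w_n$.

**Proposition 5.1.** *Let the $z_n$ be independent and uniform on $[0,1]$. There is a constant $c_0>0$ such that, for all large $N$, the following holds with probability at least $c_0$. Every collection $u$ of optimal responses to any common price satisfies*

$$J(u)-J^{**}\ge\frac1{16N^2}.$$

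**Proof.** Write $\pi=p_0$. Up to a constant, the individual cost is $\psi(v)-(\alpha-\pi)v$. For $|\pi|\le1$, the optimal responses are

$$w_n=s_n-\pi,\qquad s_n=\operatorname{sign}(\alpha_n-\pi),\tag{18}$$

with either sign allowed at a tie. By monotonicity of responses, prices beyond $\pm1$ give the same responses as $\pm1$. So assume $|\pi|\le1$.

Keep the signs fixed, with average $\bar s$, and use $w_n=s_n-\pi'$ instead. If $|\pi'|\le1$ and $|\pi'-\pi|\le1/2$, this is admissible and has local cost $\pi'^2/2-\alpha_ns_n$. The social cost is then $(\pi'-\bar s/2)^2$ plus a constant. If $|\pi-\bar s/2|\ge1/(4N)$, moving $\pi'$ a distance $1/(4N)$ from $\pi$ towards $\bar s/2$ saves at least $1/(16N^2)$.

When exactly $i$ signs are negative, $\bar s/2=t_i\triangleq1/2-i/N$. Let $\alpha_{(j)}$ be the $j$th smallest $\alpha_n$, and let $\mathcal E_j$ be the event

$$\frac1{4N}\le\alpha_{(j)}-t_j\le\frac3{4N}.$$

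Suppose $\mathcal E_j$ occurs. If $i\ge j$, then $\pi\ge\alpha_{(j)}\ge t_i+1/(4N)$. If $i<j$, then $\pi\le\alpha_{(j)}\le t_i-1/(4N)$. The saving is therefore available at every price.

The events $\mathcal E_j$ are disjoint, since $\alpha_{(j)}-t_j$ increases by at least $1/N$ with $j$. The density of $\alpha_{(j)}+1/2$ at $y$ is $N\,\mathbb P\{\operatorname{Bin}(N-1,y)=j-1\}$. For $|j-N/2|\le\sqrt N$, Stirling's formula bounds it below by a positive constant times $\sqrt N$ on the interval defining $\mathcal E_j$. Each such event has probability at least a positive constant times $N^{-1/2}$, and summing over these $j$ completes the proof. ∎

### 5.2. The need for dispersion

In the same example, let all $\alpha_n=0$. By (18), any price with $p_0\ne0$ gives $|\bar w|\ge1$, and hence $J\ge1/2$. The same holds at $p_0=0$ if all vehicles break the tie alike. Splitting the population between $w=1$ and $w=-1$ gives $J^{**}\le1/(2N^2)$. Thus, without (A2), the error of Algorithm 1 can remain of order one for every step size.

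Coordinated tie-breaking repairs that example, but it cannot restore (12) in general.

**Proposition 5.2.** *There are Model II populations satisfying (A1), with identical initial states and with $M,R,\kappa,P$ independent of $N$ and $T$, for which $J^{**}-J_{\rm rel}\ge1/(16N)$ for all large $N$.*

**Proof.** Let $T\ge N$ be a power of two. Let $b_1,\dots,b_N\in\{-1,1\}^T$ be distinct rows of a Hadamard matrix, so that they are orthonormal. Take $m=1$, $z_n=0$, $u_t\in[-2,2]$, and

$$f_t=u,\qquad\ell_{nt}=2+b_{nt}u,\qquad g_t=\tfrac12u^2,\qquad h(x)=\tfrac12x^2-\psi(x),\qquad C(y)=\tfrac12\|y-2\cdot\mathbf 1\|^2.$$

If $v_n$ is the final state of PEV $n$, then $F_n=\|u_n-v_n\mathbf 1\|^2/2+\psi(v_n)\ge0$. Mixing the strategies $\pm\mathbf 1$ equally shows that $J_{\rm rel}=0$.

For any admissible $u$, orthonormality and the triangle inequality give

$$\frac1{N^2}\sum_nv_n^2=\Big\|\frac1N\sum_nv_nb_n\Big\|^2\le2\|\bar\ell(u)-2\cdot\mathbf 1\|^2+\frac2N\sum_n\|u_n-v_n\mathbf 1\|^2.$$

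Consequently,

$$J(u)\ge\frac1N\sum_n\Big\{\frac{v_n^2}{4N}+\psi(v_n)\Big\}\ge\min\Big\{\frac1{16N},\ \min_{|v|\le1/2}\psi(v)\Big\}.\qquad∎$$

## 6. Conclusions

For the two battery models considered, fast price coordination does not require a convex degradation cost. Strong convexity in the charging control and dispersion of the initial states together give the social cost quadratic growth, down to a distance of order $1/N$. A price iteration with a small constant step then reaches the global optimum to within $O(1/N^2)$ in $O(\log N)$ rounds, with high probability and uniformly over sufficiently fine time grids. No common price can guarantee a better order of accuracy.

The analysis does not cover on/off charging, hard network constraints, or hard state constraints in the multi-state model.

## Appendix A. Proof of Lemma 4.1 for Model I

The main step is a quantitative non-crossing property. A small advantage in initial SoC keeps one optimal trajectory almost above another, even when the two respond to different prices.

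For a sequence $a_0,\dots,a_T$, write $\dot a_t=(a_{t+1}-a_t)/\Delta$. Let $x$ and $\tilde x$ be optimal trajectories of one PEV, from initial states $z$ and $\tilde z$, at prices $q$ and $\tilde q$. Put $\xi=x-\tilde x$, and let $\sigma\ge\nu\|q-\tilde q\|$.

### A.1. An exchange inequality

Call $\xi=a+b$ a *splitting* if $a_0=0$, $a_Tb_T\ge0$, and $\dot a_t\dot b_t\ge0$ for all $t$. Define

$$\Phi_t(a,b)=\dot a_t\dot b_t-\gamma_1\big(|a_t||\dot b_t|+|\dot a_t||b_t|\big)-\gamma^2|a_t||b_t|.$$

**Lemma A.1.** *Every splitting satisfies*

$$\Delta\sum_{t\in\mathcal T}\Phi_t(a,b)\le\sigma\|\dot a\|.\tag{19}$$

**Proof.** The trajectories $x-a=\tilde x+b$ and $\tilde x+a$ start at $z$ and $\tilde z$. Their controls and final states lie between those of $x$ and $\tilde x$, so both are admissible. Replacing $x$ and $\tilde x$ by them cannot decrease the sum of the two individual costs.

The payments change by $\langle\tilde q-q,\dot a\rangle\le\sigma\|\dot a\|/\nu$. The terms $g_t^{\rm dem}$ and $-h$ do not increase in sum, by convexity. The sum of the $g_t$ terms changes by

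$$-\int_0^1\!\!\int_0^1\nabla^2g_t\big[(a_t,\dot a_t),(b_t,\dot b_t)\big]\le-\Phi_t(a,b)/\nu.$$

Here the Hessian is integrated over the parallelogram whose vertices are the four state–control pairs, and (2) gives the inequality. Adding these contributions proves (19). ∎

Let $\xi^+=\max\{\xi,0\}$ and $\xi^-=\min\{\xi,0\}$. Then

$$\Phi_t(\xi^+,\xi^-)\ge0.\tag{20}$$

Indeed, $\xi_t^+\xi_t^-=0$ and $\dot\xi^+_t\dot\xi^-_t\ge0$. At most one of $|\xi_t^+||\dot\xi_t^-|$ and $|\dot\xi_t^+||\xi_t^-|$ is nonzero. If one is, then $\xi$ changes sign in that period, and the nonzero term equals $\Delta\dot\xi_t^+\dot\xi_t^-$. Since $\gamma_1\Delta\le1/2$, (20) follows.

Suppose $\xi_0\le0$. For $0<\theta<1$, take the splitting $a=\theta\xi^+$, $b=(1-\theta)\xi^++\xi^-$. By the triangle inequality and (20), $\Phi_t(a,b)\ge\theta(1-\theta)\Phi_t(\xi^+,\xi^+)$. Dividing (19) by $\theta$ and letting $\theta\to0$ gives

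$$\|\dot\xi^+\|^2\le\big(2\gamma\|\xi^+\|+\sigma\big)\|\dot\xi^+\|+\gamma^2\|\xi^+\|^2.$$

By (17),

$$\|\dot\xi^+\|\le3\gamma\|\xi^+\|+\sigma\qquad\text{if }\xi_0\le0.\tag{21}$$

The splitting $a=\theta\xi$, $b=(1-\theta)\xi$ gives, in the same way,

$$\|\dot\xi\|\le3\gamma\|\xi\|+\sigma\qquad\text{if }\xi_0=0.\tag{22}$$

### A.2. Comparison of trajectories

**Lemma A.2.** *Let $W=5\gamma+1$. If $\tilde z>z$ and $\tilde z-z\ge4e^W\sigma$, then $x_t\le\tilde x_t+\sigma$ for all $t$.*

**Proof.** Suppose that $H_+=\max_t\xi_t>\sigma$, with the maximum attained at $\tau$. Let $-H_-=\min_{t\le\tau}\xi_t$, attained at $\tau_0$. Then $\tau_0<\tau$ and $H_-\ge\tilde z-z>0$.

Set $(a_t,b_t)=(0,\xi_t)$ for $t\le\tau_0$, and $(a_t,b_t)=(\xi_t^+,\xi_t^-)$ for $t\ge\tau$. For $\tau_0\le t\le\tau$, set

$$a_t=H_+\frac{e^{w_t}-1}{e^W-1},\qquad b_t=-H_-\frac{e^{W-w_t}-1}{e^W-1},$$

where $w_t\in[0,W]$ is determined by $a_t+b_t=\xi_t$. Both expressions increase with $w_t$, and their sum ranges over $[-H_-,H_+]$. Hence $w_t$ is well defined, with $w_{\tau_0}=0$ and $w_\tau=W$. The three definitions agree at the junctions and form a splitting.

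Put

$$\beta=\frac{e^W}{e^W-1}>1,\qquad c=\beta^2e^{-W}H_+H_-,\qquad v_t=2\sinh\frac{|w_{t+1}-w_t|}2.$$

For $\tau_0\le t<\tau$, direct substitution gives

$$\Delta^2\dot a_t\dot b_t=cv_t^2,\qquad|a_t||b_t|\le c,\qquad\Delta|\dot a_t|\le\beta H_+v_t,$$

$$\Delta\big(|a_t||\dot b_t|+|\dot a_t||b_t|\big)\le2c\sinh|w_{t+1}-w_t|\le c(v_t^2+2v_t).$$

Let $Q=(\sum_{t=\tau_0}^{\tau-1}v_t^2/\Delta)^{1/2}$. Since $v_t\ge|w_{t+1}-w_t|$, the Cauchy–Schwarz inequality gives $W\le\sum v_t\le Q$.

The terms $\Phi_t(a,b)$ vanish for $t<\tau_0$, and they are nonnegative for $t\ge\tau$ by (20). Using $\gamma_1\le\min\{\gamma,1/(2\Delta)\}$ and then $Q\ge5\gamma+1$,

$$\Delta\sum_t\Phi_t(a,b)\ge c\big(Q^2/2-2\gamma Q-\gamma^2\big)\ge cQ/2.$$

On the other hand, (21) and $\sigma<H_+$ give

$$\|\dot a\|\le\beta H_+Q+3\gamma H_++\sigma<2\beta^2H_+Q.$$

If $\sigma=0$, the first of these bounds contradicts (19). If $\sigma>0$, both bounds and (19) give $H_-<4e^W\sigma$, contrary to the hypothesis. ∎

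### A.3. Averaging over the initial SoC

Fix $p$ and $r>0$. For each $z\in Z$, choose an optimal trajectory $X(z)$ at price $p$. Lemma A.2 with $\sigma=0$ shows that every $X_t$ is nondecreasing in $z$. Extend $X_t$ by $0$ to the left of $Z$ and by $1$ to the right.

Let $s=4e^W\nu r$. By Lemma A.2, every optimal trajectory from $z$, at any price within distance $r$ of $p$, satisfies

$$X_t(z-s)-\nu r\le x_t\le X_t(z+s)+\nu r.$$

Each bound is trivial when the corresponding point $z\pm s$ lies outside $Z$. The difference $\xi$ of two such trajectories therefore satisfies

$$\|\xi\|_1\le Y(z)\triangleq2\nu r+\|X(z+s)-X(z-s)\|_1.$$

Since $X_t$ increases from $0$ to $1$, the integral of $X_t(z+s)-X_t(z-s)$ over $\mathbb R$ is $2s$. Hence

$$\mathbb EY\le2\nu r+2\rho s=2\nu r(1+4\rho e^W).$$

Because $\xi_0=0$, it also holds that $\|\xi\|^2\le\|\xi\|_1\max_t|\xi_t|\le Y\|\dot\xi\|$. Insert this in (22), with $\sigma=2\nu r$, and apply (17) to $\|\dot\xi\|^{1/2}$. As $\dot\xi$ is the difference of the two loads,

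$$\omega(z;p,r)\le\big(\sqrt{2\nu r}+3\gamma\sqrt{Y(z)}\big)^2.$$

The right side is concave in $Y$, so Jensen's inequality gives (7) with the constant (8). ∎

## Appendix B. Proof of Lemma 4.1 for Model II

Trajectories cannot be ordered in several dimensions. The proof instead shows that different responses have different sensitivities to the initial state, and that this forces curvature in the value function.

Fix $p$ with $\|p\|\le P$. The symbol $\lesssim$ hides constants that depend only on $M$ and $P$.

### B.1. Sensitivity to the initial state

For a fixed strategy, derivatives with respect to $z$ satisfy

$$|Dx_{t+1}|\le(1+\Delta M)|Dx_t|,\qquad|D^2x_{t+1}|\le(1+\Delta M)|D^2x_t|+\Delta M|Dx_t|^2.$$

They are therefore bounded uniformly in $T$. By the chain rule there is $K=K(M,P)$ such that, for all $z\in\mathbb R^m$, all admissible $u$ and all $q$,

$$|\nabla_zJ_n(z,u;p)|\le K,\qquad|\nabla_z^2J_n(z,u;p)|\le K,\tag{23}$$

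$$|\nabla_zJ_n(z,u;p)-\nabla_zJ_n(z,u;q)|\le K\|p-q\|.\tag{24}$$

Let $u$ and $\tilde u$ be optimal responses from the same $z$ to $p$ and $q$. Put

$$d=\|\ell(z,u)-\ell(z,\tilde u)\|,\qquad\chi=\nabla_zJ_n(z,u;p)-\nabla_zJ_n(z,\tilde u;p).$$

**Lemma B.1.** *There are $\Theta$ and $T_0$, depending only on $M$ and $P$, such that for $T\ge T_0$,*

$$d\le\Theta\big(|\chi|+\|p-q\|\big).\tag{25}$$

**Proof.** Let $H_t(x,u,\lambda,\pi)=g_t+\pi\ell_t+\lambda\cdot f_t$. Define the costates of $(u,p)$ by

$$\lambda_T=-\nabla h(x_T),\qquad\lambda_t=\lambda_{t+1}+\Delta\nabla_xH_t(x_t,u_t,\lambda_{t+1},p_t).$$

Then $|\lambda_t|\lesssim1$, $\lambda_0=\nabla_zJ_n(z,u;p)$, and $\partial J_n/\partial u_t=\Delta\,\partial_uH_t$. Define $\tilde\lambda$ in the same way from $(\tilde u,q)$. Write

$$\mu_t=1+|p_t|,\qquad\pi_t=|p_t-q_t|,\qquad Y_t=|x_t-\tilde x_t|+|\lambda_t-\tilde\lambda_t|.$$

The $(x,u)$-gradient of $H_t(\cdot,\cdot,\lambda_{t+1},p_t)$ has Lipschitz constant $\lesssim\mu_t$. Replacing $(\lambda_{t+1},p_t)$ by $(\tilde\lambda_{t+1},q_t)$ changes that gradient by at most $M(Y_{t+1}+\pi_t)$. Also $\partial_{uu}H_t=\partial_{uu}g_t\ge1/M$. Adding the first-order optimality inequalities for $u_t$ and $\tilde u_t$ on their common interval thus gives

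$$|u_t-\tilde u_t|\lesssim\mu_tY_t+Y_{t+1}+\pi_t.\tag{26}$$

Substitution in the state and costate equations yields, for some $K'=K'(M,P)$,

$$Y_{t+1}\le Y_t+K'\Delta\big(\mu_t^2Y_t+\mu_tY_{t+1}+\mu_t\pi_t\big).$$

Since $\Delta\mu_t\le\Delta+P\sqrt\Delta$, one can choose $T_0$ so that $K'\Delta\mu_t\le1/2$. Using $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$,

$$Y_{t+1}\le e^{3K'\Delta\mu_t^2}\big(Y_t+K'\Delta\mu_t\pi_t\big).$$

As $\|\mu\|\le1+P$, iteration and the Cauchy–Schwarz inequality give $\max_tY_t\lesssim Y_0+\|p-q\|$. By (26) and the Lipschitz bound on $\ell_t$, also $d\lesssim Y_0+\|p-q\|$. Finally, (24) gives $Y_0\le|\chi|+K\|p-q\|$. ∎

### B.2. Averaging over the initial state

Write $V(z)=V_n(z;p)$. This function is $K$-Lipschitz on $\mathbb R^m$ by (23). Let $\|q-p\|\le r$. Optimality of $\tilde u$ at $q$ implies

$$J_n(z,\tilde u;p)\le V(z)+rd.$$

Set $s=2m\Theta r$. For the $i$th coordinate vector $\mathbf e_i$, define

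$$\Psi_i(z)=2V(z)-V(z+s\mathbf e_i)-V(z-s\mathbf e_i)+Ks^2.$$

The admissible set does not depend on $z$. Using $u$ as a competitor at both points $z\pm s\mathbf e_i$, Taylor's theorem and (23) give $\Psi_i\ge0$. Using $u$ at one point and $\tilde u$ at the other, in the more favorable order, gives

$$s|\chi_i|\le\Psi_i(z)+rd.$$

Insert this in (25). By the choice of $s$, the term in $d$ on the right is $d/2$, so

$$d\le2\Theta\Big(r+\frac1s\sum_i\Psi_i(z)\Big).$$

The right side does not depend on $q$ or $\tilde u$. Twice this quantity therefore bounds $\omega(z;p,r)$.

Fix all coordinates except $z_i$, and let $G(z_i)=V(z)-V(z-s\mathbf e_i)$, so that $|G|\le Ks$. Then

$$\int_0^1\Psi_i\,dz_i=\int_0^sG-\int_1^{1+s}G+Ks^2\le3Ks^2.$$

Since $\Psi_i\ge0$, the density bound gives $\mathbb E\Psi_i\le3\rho Ks^2$. Hence (7) holds with $L=4\Theta(1+6\rho Km^2\Theta)$. ∎
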